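# An Integrality Dichotomy for the High-Accuracy Computation of Doubly Entropic Wasserstein Barycenters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the cost of computing a free-support doubly entropic barycenter of point clouds depends on the accuracy $\varepsilon$. We take the quadratic cost on a $d$-dimensional Euclidean ball, fix rational regularization strengths $\lambda,\tau$ and weights $w_j$, and ask for the dual potentials, the optimal value, or the density at a point. Chizat and Vaškevičius compute the potentials in time polynomial in $1/\varepsilon$. We prove that time polynomial in the input size and $\log(1/\varepsilon)$ suffices if every $\lambda w_j/\tau$ is an integer, and that all three tasks are #P-hard otherwise. In the hard cases, under the randomized exponential time hypothesis, the complexity is $\min\{(\log(1/\varepsilon))^d,1/\varepsilon\}^{\Theta(1)}$ up to polynomial factors in the input size. The lower bound applies when $d\to\infty$, $d=\varepsilon^{-o(1)}$, and $d$ is polynomially smaller or larger than $\log(1/\varepsilon)$. The upper bound is deterministic and holds in every dimension.

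## 1 Introduction

A Wasserstein barycenter averages probability measures by moving their mass. Introduced by Agueh and Carlier [1], it minimizes a weighted sum of transport costs to the given measures. For a fixed number $k$ of point clouds, it is the solution of a linear program of polynomial size. Altschuler and Boix-Adserà showed that it is also computable in polynomial time in fixed dimension [2], and that it is NP-hard to approximate when both $k$ and the dimension grow [3].

In practice, the problem is usually smoothed by an entropic penalty, which makes it accessible to Sinkhorn-type iterations [5, 10]. Define
$$
T_\lambda(\mu,\nu)=\min_{\gamma\in\Pi(\mu,\nu)}\int |x-y|^2\,d\gamma+\lambda\,\mathrm{KL}(\gamma\,|\,\mu\otimes\nu),
$$
where $\Pi(\mu,\nu)$ is the set of couplings. The $(\lambda,\tau)$-barycenter of $\nu^1,\dots,\nu^k$, studied by Chizat [8], is the solution $\mu^*$ of
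$$
\min_\mu\ \sum_{j=1}^k w_jT_\lambda(\mu,\nu^j)+\tau\,\mathrm{KL}(\mu\,|\,\pi). \tag{1}
$$
The choice $\tau=\lambda$ gives the classical entropic barycenter, and $\tau=\lambda/2$ gives a debiased one. The problem has *free support* when the reference measure $\pi$ is uniform on a convex body.

Chizat and Vaškevičius [9] obtained the first computational guarantee in the free-support case, by combining damped Sinkhorn iterations with Langevin sampling. On the unit ball, with $\lambda$ and $\tau$ fixed, their running time is polynomial in the input size and in $1/\varepsilon$. They contrast it with a cost of order $\varepsilon^{-d}$ for grid methods.

There is reason to hope for much more. In this regime the dual problem is finite-dimensional, analytic and well conditioned, so $O(\log(1/\varepsilon))$ exact iterations suffice. For fixed support, Newton's method even converges quadratically near the optimum [13].

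The hardness results we know of do not rule out such an improvement. The result of [3] needs many measures, and it reaches entropic barycenters by letting the regularization vanish. Taşkesen, Shafieezadeh-Abadeh and Kuhn [15] proved that semi-discrete optimal transport is #P-hard. Their result concerns the unregularized problem and rests on the hardness of polytope volumes.

This paper determines when a polylogarithmic dependence on $1/\varepsilon$ is possible for (1) on the ball. The answer depends on the arithmetic of the numbers
$$
\alpha_j=\lambda w_j/\tau .
$$

### 1.1 Contributions

Section 2 recalls the dual problem and specifies three computational tasks on the unit ball, with fixed rational $\lambda,\tau$. Section 3 contains the lower bounds and Section 4 the algorithms. Our results are as follows.

1. Theorem 1 shows that each task is #P-hard as soon as one $\alpha_j$ is not an integer. This covers the classical barycenter for every $k\ge2$. It covers the debiased barycenter for every $k\geq 2$, except for two measures with equal weights. In the hard instances all measures but one are a Dirac mass at the origin, so the unregularized barycenter is just a rescaled copy of a point cloud.

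2. Theorem 2 quantifies this hardness under the randomized exponential time hypothesis. The power of $1/\varepsilon$ in [9, Theorem 3] cannot be replaced by $\varepsilon^{-o(1)}$. In large constant dimension, a factor $(\log(1/\varepsilon))^{\Omega(d)}$ is necessary.

3. Theorem 3 gives a deterministic algorithm that matches both lower bounds up to the constant in the exponent. If all $\alpha_j$ are integers, its running time is polynomial in the input size and $\log(1/\varepsilon)$, which completes the dichotomy.

## 2 Background and Notation

Let $\mathcal X$ be the closed unit ball of $\mathbb R^d$ and $\pi$ the uniform probability measure on it. Other radii reduce to this one by rescaling $\lambda$ and $\tau$. We write $\lg=\log_2$ and $\|h\|_{\rm osc}=\max h-\min h$. For a multi-index $\gamma$, $|\gamma|$ is the sum of its entries. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $\lambda,\tau$ and, in the lower bounds, on $w$. They may change from line to line.

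### 2.1 The Dual Problem

Let $\nu^1,\dots,\nu^k$ be finitely supported in $\mathcal X$. Given functions $\psi=(\psi^1,\dots,\psi^k)$ on their supports, put
$$
a_j(y)=\nu^j(y)e^{(\psi^j(y)-|y|^2)/\lambda},\qquad F_j(x)=\sum_y a_j(y)e^{2\langle x,y\rangle/\lambda},\qquad \omega(dx)=e^{-|x|^2/\tau}\pi(dx).
$$
After expanding the quadratic cost, the dual objective of [8, 9] becomes
$$
E(\psi)=\sum_jw_j\mathbf E_{\nu^j}[\psi^j]-\tau\log Z_\psi,\qquad Z_\psi=\int\prod_jF_j^{\alpha_j}\,d\omega . \tag{2}
$$
We associate with $\psi$ the probability measures
$$
\mu_\psi=Z_\psi^{-1}\prod_jF_j^{\alpha_j}\,\omega,\qquad p_j(y|x)=\frac{a_j(y)e^{2\langle x,y\rangle/\lambda}}{F_j(x)},\qquad \nu^j_\psi(y)=\int p_j(y|x)\,\mu_\psi(dx).
$$

We use the following facts from [8] and [9, Section 2]. The function $E$ is concave and is unchanged when a constant is added to any $\psi^j$. Its gradient in $\psi^j$ is $w_j(\nu^j-\nu^j_\psi)$. It has a maximizer $\psi^*$, with $\|\psi^{*j}\|_{\rm osc}\le4$. Moreover, $E(\psi^*)$ is the value of (1), and $\mu^*=\mu_{\psi^*}$. Every density $d\mu_\psi/d\pi$ lies in $[e^{-4/\tau},e^{4/\tau}]$.

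The damped Sinkhorn map is
$$
(S\psi)^j=\psi^j-\eta\lambda\log(\nu_\psi^j/\nu^j),\qquad\eta=\min(1,\tau/\lambda).
$$
The proofs of [9, Proposition 1 and Theorem 1] show that, for every $\psi$,
$$
E(S\psi)-E(\psi)\ge\min(\lambda,\tau)\sum_jw_j\mathrm{KL}(\nu^j|\nu^j_\psi),\qquad \|(S\psi)^j\|_{\rm osc}\le(1-\eta)\|\psi^j\|_{\rm osc}+4\eta. \tag{3}
$$

We also need a standard conditioning estimate (compare [7, 13]), proved in Appendix A. Write $\|h\|_\nu^2=\sum_jw_j\mathrm{Var}_{\nu^j}(h^j)$.

**Lemma 1.** *Suppose that $\|\psi^j\|_{\rm osc}\le5$ for all $j$. Then $c\le p_j(y|x)/\nu^j(y)\le C$ for $x\in\mathcal X$, and for every $h$,*
$$
c\|h\|_\nu^2\le-\nabla^2E(\psi)[h,h]\le C\|h\|_\nu^2 .
$$

Finally, let $G$ be a standard Gaussian vector in $\mathbb R^d$. If $P$ is a homogeneous polynomial of even degree $D$, polar coordinates give
$$
\int P\,d\omega=\kappa_D\,\mathbf E[P(G)],\qquad \kappa_D=\frac{d\int_0^1 r^{d+D-1}e^{-r^2/\tau}dr}{d(d+2)\cdots(d+D-2)} . \tag{4}
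$$
Homogeneous polynomials of odd degree integrate to zero. We have
$$
e^{-1/\tau}(d+D)^{-D/2-1}\le\kappa_D\le d^{-D/2}.
$$
Expanding the exponential computes $\kappa_D$ in time polynomial in $d$, $D$ and the number of digits required.

### 2.2 The Computational Problem

**Problem Setting 1.** Fix rational $\lambda,\tau>0$. The input consists of positive rational weights $w_j$ summing to one, and measures $\nu^j$ on $\mathcal X$ with rational atoms and masses. Its bit length, with every coordinate listed, is $N$. The accuracy is $\varepsilon=2^{-L}$, where $L\ge2$ is given in unary. The tasks are:

- **(T1)** find $\psi$ with $E(\psi^*)-E(\psi)\le\varepsilon$;
- **(T2)** compute the value of (1) within $\varepsilon$;
- **(T3)** given also a rational $x\in\mathcal X$, compute $(d\mu^*/d\pi)(x)$ within $\varepsilon$.

Task (T1) is the one solved in [9]. A *solver* is a deterministic or bounded-error randomized algorithm for any one of the three tasks.

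By ETH we mean the randomized exponential time hypothesis: for some $\delta_0>0$, no bounded-error algorithm decides the satisfiability of 3-CNF formulas with $M$ clauses in time $O(2^{\delta_0M})$. By the sparsification lemma [11], this is equivalent to the version that counts variables.

## 3 Lower Bounds

In this section $k$ and $w$ are fixed. We single out one index, say $j=1$, and write $\alpha=\alpha_1$. We only use instances in which $\nu^2,\dots,\nu^k$ are the Dirac mass at the origin.

**Theorem 1.** *In Problem Setting 1, suppose that $\alpha$ is not an integer. Then each of (T1)–(T3) is #P-hard under polynomial-time Turing reductions.*

To state the quantitative bound, we let the dimension depend on the accuracy. A *schedule* is a function $L\mapsto d(L)$, computable in time polynomial in $L$, with $d(L)\le d(L+1)\le2d(L)$ for all large $L$.

**Theorem 2.** *In Problem Setting 1, assume ETH and suppose that $\alpha$ is not an integer. For every $\xi\in(0,1)$ there is $c_0>0$, and for every $A\ge1$ there is then $d_0$, such that the following holds. Let $d=d(L)$ be a schedule that satisfies, for all large $L$,*
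$$
d_0\le d\le L^{1-\xi}\qquad\text{or}\qquad L^{1+\xi}\le d\le2^{L/d_0}.
$$
*Then no solver for accuracy $2^{-L}$ in dimension $d(L)$ runs in time*
$$
O\big((NL)^A\min\{L^d,2^L\}^{c_0}\big).
$$

The schedule $d=L^2$ excludes time $\mathrm{poly}(N)\,\varepsilon^{-c_0}$. Constant schedules exclude time $g(d)\,\mathrm{poly}(N)\,L^{o(d)}$, for any function $g$.

Both theorems follow from a single reduction, in which dimension can be traded for accuracy. Consider a 3-CNF formula with $M$ clauses. Choose integers $2\le n\le M$ and $b,r,q\ge1$ with $\binom{r+q-1}{q}\ge2^b$, and set
$$
U=6\lceil M/n\rceil,\qquad W=\lceil U/b\rceil+\min(n,U)+2,
$$
$$
Q=2qW,\qquad D=nQ,\qquad \bar m=n(Q+1)\binom{2r+q}{q}^{W}.
$$

**Proposition 1.** *There is a constant $C_*$, depending only on $\lambda,\tau,w$, with the following property. Suppose that $\alpha\notin\{1,\dots,n-1\}$ and*
$$
d\ge rnW+1,\qquad L\ge C_*D\lg(d+D). \tag{5}
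$$
*Then the satisfying assignments of the formula can be counted using a solver in dimension $d$ at accuracy $2^{-L}$. The number of calls, their input sizes and the remaining work are bounded by a polynomial in $\bar m,d,L$ whose degree is an absolute constant.*

We prove Proposition 1 in Section 3.1. First we deduce the theorems.

*Proof of Theorem 1.* Take $n=M$, $b=q=1$ and $r=2$. Then $W\le14$ and $\bar m=O(M)$, and (5) holds with $d=O(M)$ and $L=O(M\lg M)$. Counting the satisfying assignments of 3-CNF formulas is #P-complete [16]. ∎

*Proof of Theorem 2.* Put $H(L)=\min\{d(L)\lg L,L\}$. This function is unbounded, and $H(L+1)\le4H(L)$ for large $L$. Let $C_1$ be a large integer depending only on $C_*$ and $\xi$. Let $n$ be a constant to be chosen last, and put $d_0=4C_1n^2$.

Given a formula with $M$ clauses, $M$ large, take the least $L$ with $H:=H(L)\ge C_1M$. Then $H\le4C_1M$. Set
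$$
\ell=\lg\max(d,L),\qquad b=\lfloor\xi\ell/4\rfloor\ge\xi\ell/8 .
$$
In the first range of dimensions $H=d\ell$. In the second, $H=L$ and $\ell=\lg d$. In both cases $b\le\ell\le H/d_0\le M/n^2$. Hence
$$
W\le\frac{12M}{nb}+n+3\le\frac{15M}{nb},\qquad nW\le\frac{120H}{C_1\xi\ell}. \tag{6}
$$

In the first range take $(r,q)=(2,2^b)$. For $C_1$ large, (6) gives $nW\le d/4$. Thus $rnW+1\le d$ and $D\le L^{\xi/4}d\le L^{1-3\xi/4}$. So (5) holds for large $M$.

In the second range take $(r,q)=(2^b,1)$. Now (6) gives $D\le240L/(C_1\xi\lg d)$, which implies the second condition in (5) for $C_1$ large. The first holds for large $M$ because
$$
rnW\le d^{\xi/4}L\le d^{\xi/4+1/(1+\xi)}\le d^{1-\xi/4}.
$$

In both ranges $\binom{2r+q}{q}\le2^{8b}$, so $\bar m\le2L\,2^{120M/n}$. Also $d,L\le2^{M/n}$. A solver with the stated running time would therefore decide satisfiability in time
$$
O\big(2^{C_2AM/n+4c_0C_1M}\big),
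$$
where $C_2$ is absolute. Choosing $c_0=\delta_0/(8C_1)$ and $n\ge\max(2,2C_2A/\delta_0)$ contradicts ETH. ∎

The reduction also says something about integer $\alpha$. Taking $n=\alpha$, $b=q=1$ and $r=2$ gives $\bar m\le2^{C_2M/\alpha}$ for large $M$, with $C_2$ absolute and with $d$ and $L$ polynomial in $M$. Under ETH there are thus absolute constants $c,\alpha_0>0$ such that no solver runs in time $N^{c\alpha}L^{O(1)}$ when $\alpha\ge\alpha_0$.

### 3.1 Constructing the Reduction

The idea is that $(1+u)^\alpha$ has nonzero Taylor coefficients of every order unless $\alpha$ is an integer. The integral in (2) then contains arbitrarily high moments of a perturbation of $F_1$. We encode the formula in one such moment and recover it from the solver.

The first lemma, proved in Appendix B, is the encoding. It combines the orthogonality of complex Gaussian monomials with the grouping of clauses familiar from fine-grained reductions such as [14].

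**Lemma 2.** *Let $d\ge rnW+1$. In time polynomial in $\bar m,d,M$ one can construct a homogeneous polynomial $P$ of degree $Q$ on $\mathbb R^d$, with coefficients in $\mathbb Q[\mathrm i]$, such that:*

1. *$\mathbf E[P(G)^l]=0$ for $0<l<n$;*
2. *$\mathbf E[P(G)^n]$ is the number of satisfying assignments times a known positive integer;*
3. *$P(v_1-1,\dots,v_d-1)=\sum_{\gamma\in\Gamma}c_\gamma v^\gamma$, where $0\in\Gamma\subset\{\gamma:|\gamma|\le Q\}$, $|\Gamma|\le\bar m$, and $|c_\gamma|\le\Lambda:=n2^U4^Q$.*

*The expansion in item 3 is computed within the same time.*

Let $m=|\Gamma|$, and note that $m\le(d+1)^Q$. For rational $0<s\le\min(1,1/\lambda)$, we place the atoms of $\nu^1$ at the points $y_\gamma=\lambda s\gamma/(2Q)\in\mathcal X$. For $\theta\in\mathbb R^\Gamma$ define
$$
F_\theta(x)=\sum_{\gamma\in\Gamma}e^{\theta_\gamma+s\langle x,\gamma\rangle/Q},\qquad f(\theta)=\frac1\alpha\log\int F_\theta^\alpha\,d\omega .
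$$

Solving the barycenter problem amounts to inverting $\nabla f$. The next lemma, proved in Appendix C, shows that a solver can also evaluate $\nabla f$. Reversing a gradient map in this way is the approach of Bresler, Gamarnik and Shah [6] and Montanari [12] to the hardness of parameter estimation in graphical models.

**Lemma 3.** *Let $a\in[\frac1{2m},\frac2m]^\Gamma$ be rational, let $K\ge1$, and let $L\ge C(K+Q\lg(2dQ/s))$. Then $\nabla f(\log a)$ can be computed within $2^{-K}$ using a solver at accuracy $2^{-L}$. The reduction takes time polynomial in $m,d,L$ and the bit lengths of $a$ and $s$.*

The last ingredient is interpolation, as in Valiant's reductions [16]. Theorem 2 requires a version that loses only a constant factor in the number of digits. It is proved in Appendix D.

**Lemma 4.** *Let $\Psi$ be holomorphic near the closed polydisc of rational radius $\varrho\le1$ in $\mathbb C^3$, with $|\Psi|\le2$ on it. Let $J=CK$, where $C$ is a large integer depending only on $\varrho$. Suppose that $\Psi$ is known within $2^{-13J}$ on the real grid*
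$$
\{2^{-13}\varrho\, l/J:1\le l\le J\}^3 .
$$
*Then its Taylor coefficients at $0$ of total degree at most $K$ can be computed within $2^{-K}$ in time polynomial in $K$.*

*Proof of Proposition 1.* Take $P$ from Lemma 2 and define
$$
a_\gamma=\frac1m\Big(1+t_1\frac{\operatorname{Re}c_\gamma}{\Lambda}+t_2\frac{\operatorname{Im}c_\gamma}{\Lambda}\Big),\qquad F(x)=\sum_\gamma a_\gamma e^{s\langle x,\gamma\rangle/Q},
$$
$$
\Psi(s,t_1,t_2)=\frac{\int F^{\alpha-1}d\omega}{\int F^\alpha\,d\omega}.
$$
For complex $s,t_1,t_2$ of modulus at most $\varrho$, we have $|F-1|\le(1+2\varrho)e^\varrho-1$ on $\mathcal X$. Fix a rational $\varrho\le\min(1/4,1/\lambda)$ so small that $F$ and its principal powers $F^\alpha$ and $F^{\alpha-1}$ are within $1/3$ of $1$. Then $\Psi$ satisfies the hypothesis of Lemma 4. At the grid points $(\nabla f(\log a))_0=a_0\Psi$, so Lemma 3 evaluates $\Psi$ there.

We now identify one Taylor coefficient. For $(t_1,t_2)=(t,\mathrm it)$, item 3 of Lemma 2 gives
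$$
F(x)=\frac1m\sum_\gamma e^{s\langle x,\gamma\rangle/Q}+\frac t{m\Lambda}P\big(e^{sx_1/Q}-1,\dots,e^{sx_d/Q}-1\big).
$$
By homogeneity, the last term equals $u\widetilde P(s,x)$, where $u=ts^Q/(m\Lambda Q^Q)$, the function $\widetilde P$ is entire in $s$, and $\widetilde P(0,x)=P(x)$. Thus $\Psi(s,t,\mathrm it)=R(s,u)$ for a function $R$ holomorphic near the origin, with
$$
R(0,u)=\frac{\int(1+uP)^{\alpha-1}d\omega}{\int(1+uP)^\alpha\,d\omega}.
$$
By (4) and item 1 of Lemma 2, neither integral has a term in $u^l$ for $0<l<n$. Since $\binom{\alpha-1}n-\binom\alpha n=-\binom{\alpha-1}{n-1}$, the coefficient of $s^Dt^n$ in $\Psi(s,t,\mathrm it)$ is
$$
-\binom{\alpha-1}{n-1}\,\frac{\kappa_D}{\kappa_0\,(m\Lambda Q^Q)^n}\ \mathbf E[P(G)^n]. \tag{7}
$$

The assumption on $\alpha$ gives
$$
\Big|\binom{\alpha-1}{n-1}\Big|=\prod_{l=1}^{n-1}\frac{|\alpha-l|}{l}\ge c^n .
$$
From $2^b\le r^q$ we get $U\le bW\le Q\lg d$. Hence both $M$ and $n\lg(m\Lambda Q^Q)$ are $O(D\lg(d+D))$. It follows that (7) equals the number of satisfying assignments, which is at most $2^{3M}$, times a computable factor of modulus at least $2^{-O(D\lg(d+D))}$.

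The coefficient (7) is a sum of $n+1$ Taylor coefficients of $\Psi$ of degree $D+n$, each multiplied by a power of $\mathrm i$. Lemma 4 with a suitable $K=O(D\lg(d+D))$ therefore determines the count by rounding. It uses $O(K^3)$ values of $\Psi$, at accuracy $2^{-O(K)}$ and with $s\ge c/K$. Lemma 3 supplies them once $L\ge C(K+Q\lg(dQK))$. This follows from (5) if $C_*$ is large enough. ∎

## 4 Matching Upper Bounds

We keep the damped iteration of [9] and evaluate its integrals deterministically. Here $k$ and $w$ are part of the input, and $m$ denotes the total number of atoms.

> **Algorithm 1: Damped Sinkhorn iterations with deterministic integration**
>
> 1. Set $\psi_0=0$, $T=\lceil CL\rceil$ and $\delta=c\varepsilon^2$.
> 2. For $t=0,\dots,T-1$:
>    - (a) compute $S\psi_t$ within $\delta$ in the supremum norm, as in Section 4.1, keeping $O(L)$ bits per entry;
>    - (b) subtract from each block its minimum, and call the result $\psi_{t+1}$.
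> 3. Return $\psi_T$.

**Theorem 3.** *In Problem Setting 1, each of (T1)–(T3) can be solved deterministically in time*
$$
N^{O(1)}\min\{L^d,2^L\}^{O(1)} .
$$
*If all $\alpha_j$ are integers, each can be solved deterministically in time $m^{\lambda/\tau}(NL)^{O(1)}$.*

The iteration count is justified by the following lemma, proved in Appendix E. Its proof uses strong concavity on bounded sets, as in Carlier's analysis of the multi-marginal Sinkhorn algorithm [7].

**Lemma 5.** *For suitable constants in Algorithm 1, all entries of all iterates lie in $[0,5]$, and*
$$
E(\psi^*)-E(\psi_T)\le\frac\varepsilon2,\qquad\sup_{\mathcal X}\Big|\frac{d\mu_{\psi_T}}{d\pi}-\frac{d\mu^*}{d\pi}\Big|\le\frac\varepsilon2 .
$$

### 4.1 Evaluating the Integrals

Divide each $F_j$ by $F_j(0)$, so that it becomes a convex combination of the functions $e^{2\langle x,y\rangle/\lambda}$. To compute $Z_\psi$ and $S\psi$, it suffices to integrate the functions
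$$
\Phi=\prod_iF_i^{\alpha_i}\qquad\text{and}\qquad\Phi=e^{2\langle \cdot,y\rangle/\lambda}F_j^{-1}\prod_iF_i^{\alpha_i} \tag{8}
$$
against $\omega$. The next lemma is proved in Appendix F. For non-integer exponents it uses Barvinok's method of continuing a Taylor series along a strip [4, Section 2.2], together with the smallness of linear forms on a high-dimensional ball.

**Lemma 6.** *For every fixed $c>0$, the integrals of the functions (8) can be computed within $c\varepsilon^2$, deterministically and within the time bounds of Theorem 3.*

*Proof of Theorem 3.* Along the iterates, the numbers $F_j(0)$, the ratios $a_j(y)/\nu^j(y)$ and the integrals of (8) are bounded above and below by positive constants. Hence $m+1$ applications of Lemma 6 implement step 2(a). By Lemma 5, $\psi_T$ solves (T1). One more evaluation of $Z_{\psi_T}$ gives $E(\psi_T)$ and $(d\mu_{\psi_T}/d\pi)(x)$ within $\varepsilon/2$, which solves (T2) and (T3). ∎

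## 5 Conclusion

On a Euclidean ball and at fixed regularization, doubly entropic barycenters can be computed to high accuracy in polynomial time if all $\lambda w_j/\tau$ are integers, and the problem is #P-hard otherwise. The hardness comes from integration, since the optimization needs only $O(\log(1/\varepsilon))$ steps. Under ETH, the polynomial dependence on $1/\varepsilon$ in [9] can be improved only in its exponent, although random sampling is not needed to achieve it on the ball.

We have not determined the constants in the exponents, and Theorem 2 does not cover dimensions $d=(\log(1/\varepsilon))^{1+o(1)}$. Our lower bounds concern the numerical tasks (T1)–(T3). They make no claim about drawing samples from the barycenter.

## A Proof of Lemma 1

The ratio $p_j(y|x)/\nu^j(y)$ equals $e^{(\psi^j(y)-|x-y|^2)/\lambda}$ divided by its $\nu^j$-average. It therefore lies in $[e^{-9/\lambda},e^{9/\lambda}]$.

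Differentiating (2) twice gives, with $X\sim\mu_\psi$,
$$
-\nabla^2E(\psi)[h,h]=\frac1\lambda\sum_jw_j\,\mathbf E\big[\mathrm{Var}_{p_j(\cdot|X)}(h^j)\big]+\frac1\tau\mathrm{Var}\Big(\sum_jw_j\mathbf E_{p_j(\cdot|X)}[h^j]\Big).
$$
A variance is the least mean squared distance to a constant. So the ratio bound places the first term between $c\|h\|_\nu^2$ and $C\|h\|_\nu^2$. The second term is nonnegative. Centering each $h^j$ under $\nu^j$ and applying Jensen's inequality bounds it by $C\|h\|_\nu^2$. ∎

## B Proof of Lemma 2

**Packets.** We count assignments of the variables that occur in the formula. Split the clauses into $n$ groups of at most $\lceil M/n\rceil$ clauses. Let $V_i$ be the set of variables of group $i$, so that $|V_i|\le U/2$.

For $i<j$, let $V_{ij}$ consist of the variables that occur in groups $i$ and $j$ and in no group between them. Assignments of $V_1,\dots,V_n$ come from one global assignment exactly when they agree on every $V_{ij}$.

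Cut each $V_{ij}$ into $\lceil|V_{ij}|/b\rceil$ *packets* of at most $b$ variables, directed from $i$ to $j$. Add one empty packet from $i$ to $i+1$ for each $i<n$. A variable of $V_i$ belongs to at most two of the sets $V_{ij},V_{ji}$. Hence the number $W_i$ of packets incident to $i$ is at most $W$, and there are at most $nW/2$ packets in all.

Give each packet $e$ its own $2r$ real coordinates, viewed as a vector $\zeta_e\in\mathbb C^r$. Since $d\ge rnW+1$, we can leave the coordinate $x_d$ unused. There are $\binom{r+q-1}q\ge2^b$ multi-indices of degree $q$ in $r$ variables. Choose an injection $\beta_e$ from the assignments of $e$ to these multi-indices.

**The polynomial.** Let $P=P_1+\dots+P_n$, where
$$
P_i=x_d^{\,Q-qW_i}\sum_\sigma\ \prod_{e\text{ leaving }i}\zeta_e^{\,\beta_e(\sigma)}\prod_{e\text{ entering }i}\frac{\bar\zeta_e^{\,\beta_e(\sigma)}}{2^q\,\beta_e(\sigma)!}.
$$
Here $\sigma$ runs over the assignments of $V_i$ that satisfy group $i$, and $\beta_e$ is applied to the restriction of $\sigma$ to $e$. Each $P_i$ is homogeneous of degree $Q$.

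**Moments.** Multiply the block of the empty packet from $i$ to $i+1$ by $e^{\mathrm i\vartheta}$. This preserves the law of $G$ and multiplies $\prod_jP_j^{n_j}$ by $e^{\mathrm iq(n_i-n_{i+1})\vartheta}$. So this product has mean zero unless $n_1=\dots=n_n$. This proves item 1 and shows that $\mathbf E[P^n]=n!\,\mathbf E[P_1\cdots P_n]$.

Under the Gaussian law the blocks are independent, and
$$
\mathbf E[\zeta^\beta\bar\zeta^{\beta'}]=2^{|\beta|}\beta!\,\mathbf 1_{\beta=\beta'}.
$$
Expand $P_1\cdots P_n$ as a sum over tuples of assignments. Each packet contributes $1$ if the assignments at its two ends agree on it, and $0$ otherwise. The total exponent $\Delta=nQ-q\sum_iW_i$ of $x_d$ is even, because $Q$ and $\sum_iW_i$ are even. Item 2 follows, with the factor $n!\,(\Delta-1)!!$.

**Size.** After the shift $x=v-1$, every monomial of $P_i$ has degree at most $Q$ in $v_d$ and degree at most $q$ in each of $W_i$ blocks of $2r$ variables. Its total degree is at most $Q$. Let $\Gamma$ consist of all exponents of this form, over all $i$. Then $0\in\Gamma$ and $|\Gamma|\le\bar m$.

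The coefficients of each shifted linear factor have total modulus at most $4$. Since $P$ is a sum of at most $n2^U$ products of $Q$ such factors, $|c_\gamma|\le\Lambda$. Finally, $2^U\le2^{bW}\le\bar m$, and all coefficients have the common denominator $(2^qq!)^W$. The expansion can therefore be computed in the stated time. ∎

## C Proof of Lemma 3

For a positive probability vector $\nu$ on $\Gamma$, take $\nu^1=\sum_\gamma\nu_\gamma\delta_{y_\gamma}$. Substituting $\theta_\gamma=\log\nu_\gamma+(\psi^1(y_\gamma)-|y_\gamma|^2)/\lambda$ in (2) gives
$$
E(\psi)=\lambda w_1\big(\langle\nu,\theta\rangle-f(\theta)\big)+w_1\sum_\gamma\nu_\gamma\big(|y_\gamma|^2-\lambda\log\nu_\gamma\big). \tag{9}
$$
Let $\theta(\nu)$ be the maximizer, which is unique up to a constant by Lemma 1. It solves $\nabla f(\theta)=\nu$. It is also the gradient, along the simplex, of the Legendre transform $f^*(\nu)=\max_\theta\{\langle\nu,\theta\rangle-f(\theta)\}$.

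Suppose that all $\nu_\gamma$ lie in $[\frac1{60m},\frac{60}m]$. On vectors with zero sum, Lemma 1 places the eigenvalues of $\nabla^2f(\theta(\nu))$ in $[c/m,C/m]$. Consequently, on these vectors,
$$
cm\,I\preceq\nabla^2f^*(\nu)\preceq Cm\,I. \tag{10}
$$
Let $\mathcal K$ be the set of probability vectors with entries in $[\frac1{30m},\frac{30}m]$. We first show that for $\nu\in\mathcal K$ any solver gives $\theta(\nu)$, up to a constant, within
$$
(2dQ/s)^{O(Q)}\sqrt\varepsilon. \tag{11}
$$
Powers of $m$ are absorbed in this bound because $m\le(d+1)^Q$.

**Task (T1).** Apply Lemma 1 on the part of the segment from $\psi^*$ to $\psi$ within oscillation distance $1$ of $\psi^*$, and concavity beyond it. This gives
$$
E(\psi^*)-E(\psi)\ge\frac cm\min\{1,\|\psi^1-\psi^{*1}\|_{\rm osc}^2\}.
$$
The error is therefore $O(\sqrt{m\varepsilon})$.

**Task (T2).** By (9), the solver evaluates $f^*$ within $O(\varepsilon)$. Take a finite difference with step of order $\sqrt\varepsilon$ in the direction $e_\gamma-e_0$. By (10), it gives $\theta(\nu)_\gamma-\theta(\nu)_0$ within $O(m\sqrt\varepsilon)$.

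**Task (T3).** Normalize $\theta=\theta(\nu)$ by $f(\theta)=0$. The density is then $e^{-|x|^2/\tau}F_\theta(x)^\alpha$, and it is bounded above and below by positive constants. So the solver evaluates $F_\theta$ within $O(\varepsilon)$. The values at the points $\gamma/Q\in\mathcal X$ form the vector $Be^\theta$, where $B_{\gamma\gamma'}=e^{h\langle\gamma,\gamma'\rangle}$ and $h=s/Q^2$.

It remains to bound the least eigenvalue of $B$. For $u\in\mathbb R^\Gamma$,
$$
u^\top Bu=\sum_\beta\frac{h^{|\beta|}}{\beta!}\Big(\sum_\gamma u_\gamma\gamma^\beta\Big)^2 .
$$
The polynomial
$$
z\mapsto\binom{Q-\sum_iz_i}{Q-|\gamma|}\prod_i\binom{z_i}{\gamma_i}
$$
has degree $Q$, equals $1$ at $\gamma$, and vanishes on the rest of $\Gamma$. Its coefficients have total modulus at most $(Q+d)^Q$. Hence
$$
\|u\|_\infty\le(Q+d)^Q\max_{|\beta|\le Q}\Big|\sum_\gamma u_\gamma\gamma^\beta\Big|,\qquad u^\top Bu\ge\frac{h^Q}{Q!\,(Q+d)^{2Q}}\|u\|_\infty^2 .
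$$
The least eigenvalue is thus at least $(2dQ/s)^{-O(Q)}$. We also have $e^{\theta_\gamma}=p_1(y_\gamma|0)F_\theta(0)\ge c/m$. Solving the linear system and taking logarithms gives (11).

For a randomized solver, we repeat each call and take medians. In (T1) we take medians of the differences $\psi^1(y_\gamma)-\psi^1(y_0)$. A logarithmic number of repetitions makes all calls accurate with high probability.

**Inversion.** Let $\nu^\circ=\nabla f(\log a)$. Its entries are averages of $a_\gamma e^{s\langle x,\gamma\rangle/Q}/F_{\log a}(x)$, so they are within a factor $4e^2<30$ of $1/m$. Thus $\nu^\circ\in\mathcal K$. Consider the map
$$
\nu\mapsto\operatorname{Proj}_{\mathcal K}\Big(\nu-\frac cm\big(\theta(\nu)-\log a\big)\Big).
$$
The Euclidean projection ignores additive constants, so the map is well defined and fixes $\nu^\circ$. By (10), for small $c$ it is a contraction of $\mathcal K$ whose ratio is a constant less than one.

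We iterate this map $O(K)$ times from the uniform vector, rounding to $O(L)$ bits before each projection. A projection subtracts a common scalar and clips the entries, so it is computed exactly in polynomial time and its entries have $O(L)$ bits. The errors (11) and the rounding errors sum geometrically. Under the assumption on $L$, the result is within $2^{-K}$ of $\nu^\circ$. ∎

## D Proof of Lemma 4

Let $\Psi_J$ be the Taylor polynomial of $\Psi$ of degree less than $J$ in each variable. Cauchy's estimates give $|\Psi-\Psi_J|\le7\cdot2^{-13J}$ on the grid. The data therefore give the values of $\Psi_J$ within $8\cdot2^{-13J}$.

The Lagrange polynomials for the nodes $l/J$ are $\prod_{i\ne l}(Jz-i)/(l-i)$. The moduli of all their coefficients sum to at most
$$
\sum_{l=1}^J\frac{(2J)^{J-1}}{(l-1)!\,(J-l)!}=\frac{(4J)^{J-1}}{(J-1)!}\le(4e)^J .
$$
Interpolate the data in each of the three variables, in exact rational arithmetic. Since $(4e)^3<2^{11}$, a coefficient of total degree at most $K$ has error at most
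$$
(2^{13}/\varrho)^K\cdot2^{11J}\cdot8\cdot2^{-13J}.
$$
This is at most $2^{-K}$ when $J=CK$ with $C$ large. ∎

## E Proof of Lemma 5

Write $\Delta(\psi)=E(\psi^*)-E(\psi)$, and suppose that all blocks of $\psi$ have oscillation at most $5$. Lemma 1, concavity and the Cauchy–Schwarz inequality give
$$
c\|\psi-\psi^*\|_\nu^2\le\Delta(\psi)\le\Big(\sum_jw_j\chi^2(\nu^j_\psi|\nu^j)\Big)^{1/2}\|\psi-\psi^*\|_\nu . \tag{12}
$$
The ratios $\nu^j_\psi/\nu^j$ lie in $[c,C]$, and on this interval $(z-1)^2\le C'(z-1-\log z)$. Hence $\Delta(\psi)\le C\sum_jw_j\mathrm{KL}(\nu^j|\nu^j_\psi)$. By (3), $\Delta(S\psi)\le(1-c)\Delta(\psi)$.

An error of size $\delta$ changes $E$, and each oscillation, by at most $2\delta$. If $2\delta\le\eta$, the second inequality in (3) keeps all oscillations at most $5$. Thus
$$
\Delta(\psi_{t+1})\le(1-c)\Delta(\psi_t)+2\delta,\qquad\Delta(\psi_0)\le8.
$$
Suitable constants in Algorithm 1 make $\Delta(\psi_T)$ an arbitrarily small constant multiple of $\varepsilon^2$.

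The derivative of $\log(d\mu_\psi/d\pi)(x)$ in the direction $h$ is $\tau^{-1}\sum_jw_j\mathbf E_{p_j(\cdot|x)}[h^j]$ minus its $\mu_\psi$-average. By Lemma 1 its modulus is at most $C\|h\|_\nu$. Integrating along the segment from $\psi^*$ to $\psi_T$ and using (12) bounds the difference of log-densities by $C\sqrt{\Delta(\psi_T)}$. Both densities are at most $e^{4/\tau}$, so the claim follows. ∎

## F Proof of Lemma 6

Round the weights of the convex combinations $F_j$ to rationals with $O(L+\lg m)$ bits, keeping their sums equal to one. This changes $\Phi$ on $\mathcal X$ by an arbitrarily small constant multiple of $\varepsilon^2$.

**Integer exponents.** Since $\sum_j\alpha_j=\lambda/\tau$, the function $\Phi$ is a convex combination of at most $m^{\lambda/\tau}$ exponentials $e^{\langle x,z\rangle}$ with $|z|\le2/\tau$. By (4),
$$
\int e^{\langle x,z\rangle}\omega(dx)=\sum_{l\ge0}\kappa_{2l}\frac{|z|^{2l}}{2^l\,l!}.
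$$
The first $O(L)$ terms give the required accuracy.

**General exponents.** Let $\Phi_l$ be the homogeneous part of degree $l$ in the Taylor series of $\Phi$ at $0$. Because $F_j(0)=1$, its coefficients are rational. Truncated power series arithmetic computes $\Phi_0,\dots,\Phi_D$ in time polynomial in $N$, $L$ and $\binom{d+D}{D}$, and (4) integrates them. It remains to bound the degree $D$ that we need.

For $x\in\mathcal X$, let $\rho(x)=\max_y|\langle x,y\rangle|\le1$, the maximum being over all atoms. Consider the complex $t$ with
$$
|t|\rho(x)\le2,\qquad|\operatorname{Im}t|\,\rho(x)\le\lambda/2. \tag{13}
$$
Each exponential in $F_j(tx)$ then has argument in $[-1,1]$ and modulus in $[e^{-4/\lambda},e^{4/\lambda}]$. So $F_j(tx)$ stays in a fixed compact subset of the right half-plane. Hence $t\mapsto\Phi(tx)$ is holomorphic and bounded by $C$ on the region (13).

**A bound for every dimension.** Let $\Omega=\{|t|<2,\ |\operatorname{Im}t|<\lambda/2\}$. For small $h>0$, the function
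$$
u\mapsto-h\log\big(1-(1-e^{-1/h})u\big)
$$
fixes $0$ and $1$, is holomorphic near the closed unit disc, and maps that disc into $\Omega$. By approximation, some polynomial $g$ with rational coefficients fixes $0$ and $1$ and maps a closed disc of radius $R>1$ into $\Omega$. Both $g$ and $R$ depend only on $\lambda$.

Truncate the Taylor series of $u\mapsto\Phi(g(u)x)$ at order $D$ and set $u=1$. Cauchy's estimates give, uniformly on $\mathcal X$,
$$
\Phi(x)=\sum_{l\le D}b_l\Phi_l(x)+O(R^{-D}),
$$
where $b_l$ is the sum of the coefficients of $g^l$ of degree at most $D$. Thus $D=O(L)$ suffices, and
$$
\binom{d+D}D\le\min\{(D+1)^d,2^{d+D}\}.
$$
The first bound is $L^{O(d)}$. Put $L'=L+\lceil\lg m\rceil$. The second bound is $(m2^L)^{O(1)}$ whenever $d=O(L')$.

**Large dimension.** Suppose that $d/L'$ exceeds a large constant. The region (13) contains the disc $|t|\le c/\rho(x)$, so $|\Phi_l(x)|\le C(\rho(x)/c)^l$. It follows that
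$$
\Big|\Phi(x)-\sum_{l<D}\Phi_l(x)\Big|\le3C\,\big(2\rho(x)/c\big)^D .
$$
Indeed, if $2\rho(x)\le c$ we sum the tail of the series. Otherwise we bound $\Phi(x)$ and the first $D$ terms separately.

For even $D$, (4) gives $\int\rho^Dd\omega\le m(D/d)^{D/2}$. The integrated error is therefore at most $Cm(CD/d)^{D/2}$. Choose
$$
D=2\Big\lceil\frac{C_1L'}{\lg(d/L')}\Big\rceil,
$$
with $C_1$ a large constant. Once $d/L'$ is large enough in terms of $C_1$, we have $D\le d$ and $CD/d\le(L'/d)^{1/2}$. The error is then at most $Cm2^{-C_1L'/2}$, which is small enough. Finally, $d/D\le(d/L')\lg(d/L')$, so
$$
\lg\binom{d+D}D\le D\lg\frac{2ed}{D}=O\big(D\lg(d/L')\big)=O(L'+\lg d).
$$
The running time is $(N2^L)^{O(1)}$ in this case as well. Using the faster of the two methods proves the lemma. ∎
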